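# Power limits on a tree of hypotheses: when TreeBH can and cannot be improved

Claude

*Autonomous unpublished manuscript*

## Abstract

The TreeBH procedure of Bogomolov, Peterson, Benjamini and Sabatti controls a selective false discovery rate at every level of a tree when the leaf $p$-values are positively dependent (PRDS). We bound the power of all procedures that share this guarantee. We consider trees of depth $L$ whose level-$k$ families have a common size $m_k$, and we weight power in the same way as the error rate.

Suppose that the $p$-values are in fact independent, and that the signals are sparse, have unknown position and have nonincreasing $p$-value densities. Then no consonant procedure at level $q$ exceeds the power of TreeBH at level $2Kq$ by more than $(e+1)q+(1+\log K)/K$, at any depth or resolution.

Without assumptions on the signals, depth matters. We measure a procedure by its loss, the factor by which leaf $p$-values must undercut oracle thresholds to ensure that most are discovered. For fixed small error tolerances, the loss of TreeBH is $e^{O(\sqrt L)}\prod_k m_k/(m_k!)^{1/m_k}$. On sufficiently wide trees no valid procedure improves on this by more than $e^{O(\sqrt L)}$. With bounded family sizes the optimal loss has order $L$, and a non-consonant variant of TreeBH attains it. We end with a correlated Gaussian example in which almost every leaf is a strong signal, yet TreeBH makes a discovery with probability at most $q+o(1)$.

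## Introduction

Large studies often report findings at several resolutions: variants, genes and tissues, or phyla, genera and species. Bogomolov, Peterson, Benjamini and Sabatti [1] proposed an error rate for this situation, the selective FDR, and a procedure that controls it. Their TreeBH descends the tree and applies the Benjamini–Hochberg (BH) procedure [2] within each selected family. The level it uses is the target multiplied by the proportions of rejections along the branch. When signals are sparse this product is tiny, so it matters whether so severe an adjustment is needed.

Earlier work gives partial answers. For two levels, Benjamini and Bogomolov [3, Example 2.1] argue under the global null that the adjustment cannot be relaxed for one particular selection rule followed by Bonferroni testing. This leaves room for other methods. Conditional testing can be more powerful under independence within families [4], and [1] raises the possibility of extending it to general trees. For a single family, BH can be uniformly improved even under positive dependence [5]. Lower bounds on the error of multiple testing procedures have been obtained for the ordinary FDR [6–8]. We know of none that covers all procedures controlling the selective FDR.

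Here we give such bounds, for procedures that remain valid under positive regression dependence, as TreeBH does. They may be randomized or non-monotone, and may know the shape and strength of the signals. We find that *the product of proportions is essentially the right threshold* for sparse signals with nonincreasing $p$-value densities, even when the data are independent. Under independence TreeBH reaches this threshold up to a constant factor. For arbitrary data it falls short by a factor exponential in the depth. This shortfall is *unavoidable on very wide trees* and *can be reduced to a linear one when family sizes are bounded*.

Section 1 sets out the trees, error rates and procedures, and Section 2 defines a benchmark for power. Section 3 states the results and Section 4 gives two examples. All proofs are in the Supplementary Material.

## 1 Trees, error rates and procedures

The root is at level 0, and each node at level $k-1$ has a family of $m_k\ge2$ children, for $k=1,\dots,L$. There are $N=\prod_k m_k$ leaves, of which $n_v$ lie under node $v$. Each leaf $j$ has a $p$-value $p_j$, and every other hypothesis is the intersection of its children.

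A *subtree* is a set of nodes that contains the root and the parent of each of its other members. A *procedure* is a possibly randomized map from the leaf $p$-values to a subtree $S$, whose non-root nodes are the rejections. It is *consonant* if every rejected node above level $L$ has a rejected child.

Let $d_S(u)$ be the number of children of $u$ in $S$. The *walk on $S$* starts at the root and moves to a uniformly chosen child in $S$ for as long as there is one. It visits $v\in S$ with probability
$$h_S(v)=\prod_{u\text{ strict ancestor of }v}\frac1{d_S(u)}.$$
Setting $h_S(v)=0$ for $v\notin S$, the error rate of [1] is
$$\mathrm{sFDR}^\ell=\mathbb E\sum_{v\text{ null, at level }\ell}h_S(v).\tag{1}$$

The vector $p$ is PRDS on the null leaves [9] if $\mathbb P(p\in D\mid p_j=x)$ is nondecreasing in $x$ for each null leaf $j$ and each increasing set $D$.

**Definition 1.** A procedure is *valid at level $q\in(0,1)$* if $\mathrm{sFDR}^\ell\le q$ for all $\ell$ whenever $p$ is PRDS on the null leaves and these satisfy $\mathbb P(p_j\le x)\le x$ for all $x$.

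The Simes combination [10] of $x_1,\dots,x_n$ is $\min_i nx_{(i)}/i$. Put $T_j=p_j$ at the leaves, and let $T_u$ be the Simes combination of the values $T_c$ of the children of $u$.

The procedure $\mathrm{TreeBH}_q$ starts at the root with $t_{\rm root}=q$. At a node $u$ of level $k-1$ it applies BH at level $t_u$ to the children's values $T_c$. If $r_u$ children are rejected, it continues from each of them with $t_c=t_ur_u/m_k$. It is consonant and valid [1, Theorem 3]. That theorem assumes PRDS on all leaves, but only the null leaves are needed, as we check in the proof of Theorem 3 below.

*Pooled TreeBH* is the same algorithm with $T_v$ replaced by $\widetilde T_v$, the Simes combination of all $n_v$ leaf $p$-values under $v$. Such group $p$-values are used by the p-filter [11], and by the two-level method that [1] includes in its comparisons. Pooled TreeBH need not be consonant.

## 2 A benchmark for power

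A *pattern* $A$ consists of a nonempty set of non-null leaves and all their ancestors. We write $A_\ell$ for its nodes at level $\ell$, and $A(v)$ for its leaves under $v$. The *oracle threshold* of $v\in A$ is
$$\tau_v=\frac{q}{N\,h_A(v)}.\tag{2}$$
For a leaf, this is $q$ times the product of the non-null proportions in the families along its branch. It is the threshold TreeBH would use if it rejected exactly $A$. For an internal node it is the corresponding threshold divided by $n_v$.

A procedure tailored to the position of the signals can have high power for trivial reasons. We therefore move the data by a uniformly random automorphism of the tree, and let $\pi_v(S)$ be the probability that the procedure $S$ rejects the image of $v$. For a symmetric procedure such as TreeBH, this is simply the probability of rejecting $v$.

**Remark 1.** We average over $v\in A_\ell$ with the weights $h_A(v)$, which sum to one. These are the weights that (1) gives to discoveries when $S=A$. If non-null nodes at a common level have equally many non-null children, the weights are equal and we recover the usual average power.

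## 3 Limits on power

### 3.1 Independent $p$-values

Fix a pattern $A$ and a level $\ell$. We use the following assumptions.

- **A1.** The leaf $p$-values are independent, and the null ones are uniform.
- **A2.** Each non-null leaf $j$ has a distribution function $F_j$ with a nonincreasing density.
- **A3.** In every level-$\ell$ family, the proportion of non-null hypotheses is at most $\varepsilon\le1/2$.

The $F_j$ may all differ, and nothing else is required of the pattern. For a procedure $S$, put $C=e+1$ if $S$ is consonant and $C=e+\ell$ otherwise.

**Theorem 1.** *Under A1–A3, every procedure $S$ that is valid at level $q$ satisfies*
$$\sum_{v\in A_\ell}h_A(v)\Big[\pi_v(S)-\sum_{j\in A(v)}F_j\Big(\frac{\tau_v}{1-\varepsilon}\Big)\Big]_+\le Cq .$$

At the leaves, the theorem compares $S$ with the rule that rejects when $p_j\le\tau_j/(1-\varepsilon)$. The positive part is taken hypothesis by hypothesis, so sacrificing some signals does not help with others. An additive term of order $q$ is necessary, since rejecting everything with probability $q$ is valid and consonant.

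The proof places the independent model inside a PRDS model in which the borderline signals are true nulls. The next result shows that TreeBH meets the resulting bound. We write $\bar\Phi$ for the standard normal upper tail.

**Theorem 2.** *Assume A1 and A2, and put $\Psi_v(x)=1-\prod_{j\in A(v)}\{1-F_j(x)\}$.*

1. *For every $K>0$,*
$$\sum_{v\in A_\ell}h_A(v)\big[\Psi_v(\tau_v/K)-\pi_v(\mathrm{TreeBH}_q)\big]_+\le\frac1K .$$
2. *Assume also A3, and let $S$ be valid at level $q$. If $K>1$ and $q'=Kq/(1-\varepsilon)<1$, then*
$$\sum_{v\in A_\ell}h_A(v)\big[\pi_v(S)-\pi_v(\mathrm{TreeBH}_{q'})\big]_+\le Cq+\frac{1+\log K}{K}.$$
3. *Assume A3 with $\ell=L$, and let $S$ be valid at level $q$. Suppose that the non-null leaves have $p_j=\bar\Phi(Z_j)$ with $Z_j\sim\mathcal N(\mu_j,1)$ and $\mu_j>0$. If $z=\bar\Phi^{-1}(2q\varepsilon)\ge1$, then*
$$\sum_{j\in A_L}h_A(j)\big[\pi_j(S)-\pi_j(\mathrm{TreeBH}_q)\big]_+\le Cq+\frac{1+\log(2z)}{z}.$$

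Item 3 compares the two procedures at the same level. Its last term vanishes as $\varepsilon\to0$, uniformly over the tree, the pattern and the effect sizes.

### 3.2 Arbitrary $p$-values

We next ask how closely the oracle thresholds can be approached when nothing is assumed about the signals. Call a leaf $j\in A_L$ *$K$-strong* if $p_j\le\tau_j/K$.

**Definition 2.** For $\delta\in(0,1/2]$, the *loss* $K_\delta(S)$ is the infimum of the $K\ge1$ such that, for every pattern $A$ and every $p\in[0,1]^N$,
$$\sum_{j\in A_L:\ j\text{ is }K\text{-strong}}h_A(j)\,\mathbb P\{j\notin S(p)\}\le\delta .\tag{3}$$
The probability refers only to the procedure's own randomization.

Taking expectations in (3) gives the leaf-level bound in item 1 of Theorem 2, with $\delta$ on the right, for every joint distribution. To describe the loss, let
$$\gamma(m)=\frac{m}{(m!)^{1/m}},\qquad \Gamma=\sum_{k=1}^L\log\gamma(m_k),\qquad g(n)=\sum_{i=1}^n\frac1i .$$
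The factor $\gamma(m)$ increases from $\gamma(2)=\sqrt2$ to the limit $e$.

**Theorem 3.**

1. *The loss of TreeBH satisfies*
$$\Gamma-2\sqrt L\le\log K_\delta(\mathrm{TreeBH}_q)\le\Gamma+\sqrt{2L/\delta}.$$
2. *Pooled TreeBH is valid at level $q$. If $y=g(N)/K\le1$, the left side of (3) for this procedure is at most $y\{1+\log(1/y)\}$. Its loss is therefore at most $g(N)$ times a constant depending only on $\delta$.*

Each of the two procedures is close to optimal in one regime.

**Theorem 4.** *Let $q+\delta\le1/2$, and let $S$ be any procedure valid at level $q$.*

1. *For all family sizes, $K_\delta(S)\ge qL/\log4$.*
2. *For each $L$ there is a number $m_*(L)$ such that $K_\delta(S)\ge qe^L$ whenever $\min_km_k\ge m_*(L)$.*

Since $g(N)\le1+\sum_k\log m_k$, Theorems 3 and 4 give the following picture for fixed $q$ and $\delta$ with $q+\delta\le1/2$.

| Family sizes | Loss of TreeBH | Smallest loss of a valid procedure |
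|---|---|---|
| All equal to 2 | $2^{L/2+O(\sqrt L)}$ | $\Theta(L)$, attained by pooled TreeBH |
| Bounded | $e^{\Gamma+O(\sqrt L)}$ | $\Theta(L)$, attained by pooled TreeBH |
| At least $m_*(L)$ | $e^{L+O(\sqrt L)}$ | $e^{L+O(\sqrt L)}$ |

**Remark 2.** For deep trees the widths in the last row are enormous. Item 2 of Theorem 3 shows that this must be so: a lower bound of order $e^L$ requires $\log N$ to be at least of that order.

## 4 Examples

### 4.1 Example: isolated and crowded signals

Let $L=2$ and assume A1 and A2, with a common signal distribution $F$. Suppose that $a$ of the $m_1$ families contain signals. Half of them contain one signal, and the other half contain $s\le m_2/2$.

An isolated signal has oracle threshold $qa/N$. Testing its family with no selection adjustment would use a threshold $m_1/a$ times larger. BH applied to all leaves, if it found every signal, would use one at least $(s+1)/2$ times larger.

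The isolated signals carry half of the total weight. By Theorem 1, their average power under any valid procedure is at most
$$F(2qa/N)+2(e+2)q .$$
Thus neither larger threshold can be imitated, beyond an additive term of order $q$.

### 4.2 Example: correlated signals on a binary tree

The exponential loss of TreeBH also appears in a standard Gaussian model. Label the leaves of a binary tree by $j\in\{0,1\}^L$, and let $|j|$ count the ones. Leaves with $|j|\le\theta L$ are non-null, with
$$p_j=\bar\Phi\big(\mu+\sqrt\rho\,X_0+\sqrt{1-\rho}\,X_j\big).$$
The other leaves have $p_j=\bar\Phi(X_j)$. Here $X_0$ and the $X_j$ are independent standard normal variables. All correlations are nonnegative, so the $p$-values are PRDS [9].

**Proposition 1.** *For any $q,\rho\in(0,1)$ there are $\theta\in(1/2,1)$ and $c,c'>0$ such that, with $\mu=c\sqrt L$ and $L\to\infty$:*

1. *at most a proportion $N^{-c'}$ of the leaves is null;*
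2. *$\mathrm{TreeBH}_q$ makes a rejection with probability at most $q+o(1)$;*
3. *the expected proportion of non-null leaves rejected by pooled TreeBH at level $q$ tends to one.*

## Conclusions

Under A1–A3, the selection adjustment of TreeBH cannot be substantially relaxed by any consonant procedure that is valid under PRDS. Large gains in this setting, such as those sought from conditional testing, require stronger assumptions on dependence. What can be improved is the repeated use of Simes' rule, which for arbitrary data costs a factor between $\sqrt2$ and $e$ per level. With bounded family sizes, pooling reduces the total cost to the optimal order.

We have not determined the optimal loss for intermediate widths, its sharp dependence on $q$ and $\delta$, or its value among consonant procedures. Theorem 1 also relies on equal family sizes within a level, through the symmetry of the tree.

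## Supplementary Material

### Proof of Theorem 1

By Khintchine's representation, a variable with a nonincreasing density on $(0,1)$ is distributed as $aU$, where $U$ is uniform and $a\in(0,1]$ is independent of $U$. We may thus write $p_j=a_jU_j$, with all these variables independent and $a_j=1$ at null leaves. For $v\in A_\ell$, define
$$I_v=\sum_{j\in A(v)}\frac1{a_j},\qquad \tau_v'=\frac{\tau_v}{1-\varepsilon},\qquad \Omega_v=\mathbb E\min(1,\tau'_vI_v).$$
Since $F_j(x)=\mathbb E\min(1,x/a_j)$, we have $\Omega_v\le\sum_{j\in A(v)}F_j(\tau_v')$. It suffices to prove
$$\sum_{v\in A_\ell}h_A(v)[\pi_v(S)-\Omega_v]_+\le Cq.\tag{S1}$$
Decreasing $\varepsilon$ only strengthens (S1), so we assume that $\varepsilon m_\ell$ is an integer. We use the following lemma, proved below.

**Lemma 1.** *Let $Y_j=a_jU_j$ for $j=1,\dots,N$. Here $a\in(0,1]^N$ has an arbitrary joint law, and the $U_j$ are independent uniform variables, independent of $a$. Let $\beta>0$, and let $\mathcal H_0$ be a set of indices with $\beta\,\mathbb E(1/a_j)\le1$ for all $j\in\mathcal H_0$. Then there is a law $Q$ that is PRDS on $\mathcal H_0$, has uniform marginals on $\mathcal H_0$, and satisfies $Q(\cdot)\ge\beta e^{-\beta}\,\mathbb P(Y\in\cdot)$.*

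*Step 1: symmetrization.* Replace $S(p)$ by $\sigma^{-1}S(\sigma p)$, where $\sigma$ is an independent uniform automorphism. Validity and consonance are preserved. The new procedure commutes with automorphisms in distribution, and $\pi_v(S)=\mathbb P\{v\in S(p)\}$.

*Step 2: marking the borderline signals.* Define
$$B=\{v\in A_\ell:\pi_v(S)>\Omega_v\},\qquad M=\{v\in B:\tau_v'I_v\le1\}.$$
The set $B$ is deterministic, while $M$ depends on $a$. Put
$$D=\sum_{v\in B}h_A(v)\,\mathbb E\big[\tau'_vI_v\mathbf 1\{v\in M\}\big],\qquad \beta=\frac q{q+D}\in(0,1].$$

*Step 3: making the marked nodes null.* In every level-$\ell$ family, call the first $\varepsilon m_\ell$ nodes *reserved*. Let $\mathcal H_0$ be the set of leaves under unreserved nodes. It has $N_0=(1-\varepsilon)N$ elements.

Given $a$, and independently of the $U_j$, choose an automorphism $\omega$ uniformly among those that send $M$ to unreserved nodes and $A_\ell\setminus M$ to reserved nodes. Such automorphisms exist by A3, because $\varepsilon\le1/2$. Set $Y_{\omega(j)}=p_j$ and $a'_{\omega(j)}=a_j$. Then $Y$ has the form required by Lemma 1, with scales $a'$.

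A leaf in $\mathcal H_0$ has $a'_j=1$ unless it is the image of a non-null leaf under a node of $M$. Hence
$$\sum_{j\in\mathcal H_0}\frac1{a'_j}\le N_0+\sum_{v\in M}I_v.$$
The automorphisms that preserve $\mathcal H_0$ act transitively on it and leave the law of $a'$ unchanged. Since $h_A(v)\tau_v'=q/N_0$, every $j\in\mathcal H_0$ satisfies
$$\mathbb E(1/a'_j)\le1+D/q=1/\beta .$$

Apply the validity of $S$ to the law $Q$ of Lemma 1, with null leaves $\mathcal H_0$. Every node of $\omega(M)$ is then null. By Step 1,
$$q\ge\beta e^{-\beta}\,\mathbb E\sum_{v\in M}h_{S(Y)}(\omega(v))=\beta e^{-\beta}\,\mathbb E\sum_{v\in M}h_{S(p)}(v).\tag{S2}$$

*Step 4: changing the weights.* Write $S=S(p)$. Given $S$, let $X$ be the probability that the walk on $S$ leaves $A$ within $\ell$ steps. The walks on $S$ and on $S\cap A$ can be coupled to agree until the former leaves $A$. Moreover, $h_{S\cap A}\ge h_A$ on $S\cap A$. Therefore
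$$\sum_{v\in M\cap S}h_A(v)\le\sum_{v\in M}h_{S\cap A}(v)\le\sum_{v\in M}h_S(v)+X.\tag{S3}$$

Validity in the original independent model gives $\mathbb EX\le\sum_{k\le\ell}\mathrm{sFDR}^k\le\ell q$. If $S$ is consonant, a walk that has left $A$ continues to a null node at level $\ell$, so $\mathbb EX\le\mathrm{sFDR}^\ell\le q$. In both cases $\mathbb EX\le(C-e)q$.

For $v\in B$ we have $\mathbb P(v\in M\cap S)\ge\pi_v(S)-\mathbb P(v\notin M)$, and
$$\Omega_v=\mathbb P(v\notin M)+\mathbb E\big[\tau'_vI_v\mathbf 1\{v\in M\}\big].$$
Combining these facts with (S2), (S3) and $D=q(1-\beta)/\beta$ yields
$$\sum_{v\in B}h_A(v)\{\pi_v(S)-\Omega_v\}\le\frac{qe^\beta}\beta-D+(C-e)q=q\Big(1+\frac{e^\beta-1}\beta\Big)+(C-e)q .$$
As $(e^\beta-1)/\beta\le e-1$ on $(0,1]$, this proves (S1). ∎

**Proof of Lemma 1.** We take the minimum of a Poisson number of copies of $Y$, and condition on a coordinate by singling out the copy that attains it. This decomposition is familiar from max-infinitely divisible processes [12].

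Let $G_j$ be the distribution function of $Y_j$. Its density $G_j'(x)=\mathbb E[\mathbf 1\{x<a_j\}/a_j]$ is nonincreasing. For $j\in\mathcal H_0$ we have $\beta G_j'\le1$, so
$$o_j(x)=e^\beta\big\{1-\beta G_j'(x)e^{-\beta G_j(x)}\big\}$$
is nonnegative and nondecreasing, and it integrates to one over $(0,1)$. Let $O$ have independent coordinates, with density $o_j$ for $j\in\mathcal H_0$ and uniform otherwise. Every $O_j$ is stochastically at least as large as a uniform variable.

Draw a Poisson$(\beta)$ number of independent copies of $(a,Y)$. Let $P$ be the coordinatewise minimum of the copies of $Y$ if there is at least one, and let $P=O$ otherwise. Let $Q$ be the law of $P$. There is exactly one copy with probability $\beta e^{-\beta}$, which gives the lower bound on $Q$.

Fix $j\in\mathcal H_0$. For an independent Poisson collection of copies, let $Z^x$ be the coordinatewise minimum of those whose $j$th coordinate exceeds $x$. We take $Z^x=(1,\dots,1)$ if there are none. Note that $Z^x$ is nondecreasing in $x$.

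A subscript $-j$ will denote removal of coordinate $j$. For bounded measurable $\varphi$ and $\psi$, the Mecke formula for Poisson processes gives
$$\mathbb E\big[\varphi(P_j)\psi(P_{-j});\text{ at least one copy}\big]=\int_0^1\varphi(x)\,\beta e^{-\beta G_j(x)}\,\mathbb E\Big[\frac{\mathbf 1\{x<a_j\}}{a_j}\,\psi\big((Y\wedge Z^x)_{-j}\big)\Big]dx .$$
Here $e^{-\beta G_j(x)}$ is the probability that no other copy has $j$th coordinate at most $x$. We have also used the independence of $Y_j$ and $Y_{-j}$ given $a$.

The event that there is no copy contributes $\int_0^1\varphi(x)e^{-\beta}o_j(x)\,dx\;\mathbb E\psi(O_{-j})$. Adding the two terms with $\psi=1$ shows that $P_j$ is uniform. For general $\psi$ it shows that
$$\mathbb E[\psi(P_{-j})\mid P_j=x]=\mathbb E\psi(O_{-j})-\beta e^{-\beta G_j(x)}\,\mathbb E\Big[\frac{\mathbf 1\{x<a_j\}}{a_j}\,\Delta(a,x)\Big],\tag{S4}$$
where
$$\Delta(a,x)=\mathbb E\psi(O_{-j})-\mathbb E\big[\psi\big((Y\wedge Z^x)_{-j}\big)\mid a\big].$$

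Now let $\psi$ be nondecreasing. Given $a$, the coordinates of $Y$ are independent and stochastically no larger than uniform, so $\Delta\ge0$. Also, $\Delta$ is nonincreasing in $x$. Every factor in the subtracted term of (S4) is thus nonnegative and nonincreasing in $x$, and (S4) is nondecreasing. The indicator of an increasing set is nondecreasing in its $j$th argument as well, so PRDS follows. ∎

### Proof of Theorem 2

Adapting the terminology of [13], call a subtree $R$ *self-consistent* if it is the root alone, or a union of root-to-leaf paths whose leaves satisfy $p_j\le q/\{Nh_R(j)\}$.

**Lemma 2.** *The output $S$ of $\mathrm{TreeBH}_q$ is self-consistent and contains every self-consistent subtree.*

**Proof.** Each rejected node has $T_v\le t_v=qn_v/\{Nh_S(v)\}$. At an internal node this forces BH to reject a child. At a leaf it is the required inequality.

Let $R$ be a self-consistent union of paths, and put $t_v^R=qn_v/\{Nh_R(v)\}$. If $u\in R$ is at level $k-1$, its children in $R$ have $t_c^R=t_u^Rd_R(u)/m_k$. Induction from the leaves therefore gives $T_v\le t_v^R$ throughout $R$.

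Suppose that $u\in R\cap S$ and $t_u\ge t_u^R$, as holds at the root. Its $d_R(u)$ children in $R$ satisfy $T_c\le t_ud_R(u)/m_k$. They are all rejected, and $t_c\ge t_c^R$. Induction from the root gives $R\subseteq S$. ∎

**Proof of item 1.** We apply the usual leave-one-out argument for BH (see, for example, [14]) to the non-null leaves. Let $S$ be the output of $\mathrm{TreeBH}_q$, and let $S^j$ be the output when $p_j$ is replaced by 0. By Lemma 2, $j\in S^j$ and $S\subseteq S^j$.

The variable $\theta_j=q/\{Nh_{S^j}(j)\}$ is independent of $p_j$. If $p_j\le\theta_j$, then $S^j$ is self-consistent for $p$, so $S=S^j$. Consequently
$$1\ge\mathbb E\sum_{j\in A_L}h_S(j)\ge\frac qN\sum_{j\in A_L}\mathbb E\frac{F_j(\theta_j)}{\theta_j}.$$

Put $x_v=\tau_v/K$, so that $q/(Nx_v)=Kh_A(v)$. By A2, $F_j(x)/x$ is nonincreasing. Restricting each expectation to the event $\theta_j<x_v$ gives
$$1\ge K\sum_{v\in A_\ell}h_A(v)\sum_{j\in A(v)}F_j(x_v)\,\mathbb P(\theta_j<x_v).\tag{S5}$$

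If $v\notin S$ and some $j\in A(v)$ has $p_j\le x_v$, then $\theta_j<p_j\le x_v$. Hence $\Psi_v(x_v)-\mathbb P(v\in S)$ is at most the inner sum in (S5). This proves item 1.

**Proof of item 2.** Let $\lambda=\log K$. For $y\ge0$ we have $\min(1,y)\le1-e^{-\lambda y}+e^{-\lambda}$. This follows from concavity when $y\le1$ and is immediate otherwise. Also,
$$\Psi_v(x)=1-\mathbb E\prod_{j\in A(v)}(1-x/a_j)_+\ge1-\mathbb Ee^{-xI_v}.$$
Thus $\Omega_v\le\Psi_v(\lambda\tau_v')+1/K$.

The oracle thresholds at level $q'$ are $K\tau_v'$. Item 1, applied at level $q'$ with $K/\lambda$ in place of $K$, gives
$$\sum_{v\in A_\ell}h_A(v)\big[\Psi_v(\lambda\tau'_v)-\pi_v(\mathrm{TreeBH}_{q'})\big]_+\le\lambda/K.$$
Adding these two bounds to (S1) proves item 2.

**Proof of item 3.** Write $z_x=\bar\Phi^{-1}(x)$, so that $F_j(x)=\bar\Phi(z_x-\mu_j)$. By A3, $\tau_j\le q\varepsilon$, and hence $z_{2\tau_j}\ge z$. The normal density is below one, and $-(\log\bar\Phi)'(t)\ge t$. It follows that
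$$F_j(2\tau_j)-F_j(\tau_j/z)\le z_{\tau_j/z}-z_{2\tau_j}\le\frac{\log(2z)}z.$$
Combine this with Theorem 1, using $\tau_j/(1-\varepsilon)\le2\tau_j$, and with item 1 for $K=z$. ∎

### Proof of Theorem 3

Fix $p$ and $A$. Let $v_0,\dots,v_L$ be the walk on $A$, and put $d_k=d_A(v_{k-1})$. Then $\tau_{v_L}=q\prod_kd_k/m_k$. The left side of (3) is the probability that $v_L$ is $K$-strong and not rejected.

**Proof of item 1.** We first check that $\gamma$ is increasing. The inequality $\gamma(m+1)>\gamma(m)$ is equivalent to $(1+1/m)^{m(m+1)}>(m+1)^m/m!$. The left side exceeds $e^m$, while the right side equals $\prod_{i\le m}(1+1/i)^i<e^m$.

Let $J_k$ be the rank of $T_{v_k}$ among the $d_k$ children of $v_{k-1}$ in $A$, with ties broken in a fixed way. We claim that $v_L$ is rejected whenever $p_{v_L}\le q\prod_kJ_k/m_k$.

Since $T_{v_{k-1}}\le(m_k/J_k)T_{v_k}$, the hypothesis gives $T_{v_k}\le s_k:=q\prod_{i\le k}J_i/m_i$ for all $k$. Suppose that the children of $v_{k-1}$ are tested at a level of at least $s_{k-1}$. At least $J_k$ of them, including $v_k$, have values at most $s_{k-1}J_k/m_k$. They are therefore rejected, and $t_{v_k}\ge s_k$. The claim follows by induction.

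A $K$-strong leaf can thus be missed only if $\sum_k\log(d_k/J_k)>\log K$. Given the past, $J_k$ is uniform on $\{1,\dots,d_k\}$. The $k$th summand has conditional mean $\log\gamma(d_k)\le\log\gamma(m_k)$ and conditional second moment at most $\int_0^1\log^2u\,du=2$. Chebyshev's inequality for the centered martingale gives
$$\mathbb P\Big\{\sum_k\log(d_k/J_k)>\Gamma+x\Big\}\le\frac{2L}{x^2}.$$
Taking $x=\sqrt{2L/\delta}$ proves the upper bound.

For the lower bound let $A$ be the whole tree, so that every leaf has $\tau_j=q$. Label the leaves by $(j_1,\dots,j_L)$ with $1\le j_k\le m_k$, and set
$$p_j=q_1\prod_k\frac{j_k}{m_k},\qquad q<q_1\le1 .$$
The node $(j_1,\dots,j_k)$ has $T=q_1\prod_{i\le k}j_i/m_i$, so TreeBH rejects nothing.

The leaf $j$ is $K$-strong when $\sum_k\log(m_k/j_k)\ge\log(Kq_1/q)$. For a uniformly chosen leaf, this sum has mean $\Gamma$ and variance at most $2L$. If $\log K<\Gamma-2\sqrt L$ and $q_1$ is close enough to $q$, Chebyshev's inequality shows that more than half of the leaves are $K$-strong. Then (3) fails.

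**Proof of item 2: validity.** We use the following result from [13]; see also [11, Lemma 1(b)]. If $p$ is PRDS on $j$, $\mathbb P(p_j\le x)\le x$ for all $x$, and $\theta(p)\ge0$ is coordinatewise nonincreasing, then
$$\mathbb E\big[\mathbf 1\{p_j\le\theta(p)\}/\theta(p)\big]\le1,$$
where the ratio is read as zero when $\theta(p)=0$.

Define $r_u$ and $t_v$ by the recursion of Section 1 at all nodes, whether rejected or not. They are nonincreasing functions of $p$. Let $R_v$ be the number of rejections made by BH at level $t_v$ among the leaves under $v$. Then $\theta_v=t_vR_v/n_v$ is also nonincreasing.

If $v$ is rejected, then $\widetilde T_v\le t_v$. In that case $R_v\ge1$, and exactly $R_v$ leaves under $v$ have $p_j\le\theta_v$. Since $h_S(v)=qn_v/(Nt_v)$ for rejected $v$, we always have
$$h_S(v)\le\frac qN\sum_{j\text{ under }v}\frac{\mathbf 1\{p_j\le\theta_v\}}{\theta_v}.$$
For null $v$ the expectation is at most $qn_v/N$. Summing over a level gives $\mathrm{sFDR}^\ell\le q$.

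The same argument applies to the leaves of ordinary TreeBH. Its consonance then gives $\mathrm{sFDR}^\ell\le\mathrm{sFDR}^L\le q$, as asserted in Section 1.

**Proof of item 2: loss.** Let $E$ be the event that $v_L$ is not rejected. On $E$, let $k$ be the first level at which the walk visits an unrejected node. For $i<k$, let $r_i$ be the number of rejected children of $v_{i-1}$ in $A$. Let $J$ be the rank of $\widetilde T_{v_k}$ among the children of $v_{k-1}$ in $A$, and define
$$V=\frac J{d_k}\prod_{i<k}\frac{r_i}{d_i}.$$

We show by induction on the depth that
$$\mathbb P(E,\ V\le x)\le x\qquad(0\le x\le1).\tag{S6}$$
Suppose that the root has $d$ children in $A$, of which $r$ are rejected. These occupy the first $r$ ranks. The case $k=1$ contributes at most $(x-r/d)_+$. By the induction hypothesis, the case $k>1$ contributes at most $(r/d)\min(1,xd/r)=\min(r/d,x)$, and nothing if $r=0$. The two bounds sum to $x$.

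The family of $v_k$ is tested at a level $t\ge q\prod_{i<k}r_i/m_i$. Write $n=n_{v_k}$. As $v_k$ is not rejected,
$$\widetilde T_{v_k}>\frac{tJ}{m_k}\ge\frac{Vqn}{Nh_A(v_k)}.$$
The $i$th smallest leaf $p$-value under $v_k$ is at least $i\widetilde T_{v_k}/n$. Hence
$$\sum_{j\text{ under }v_k}\frac1{p_j}\le\frac{n\,g(n)}{\widetilde T_{v_k}}\le\frac{g(N)\,Nh_A(v_k)}{qV}.$$

A $K$-strong leaf has $h_A(j)\le q/(KNp_j)$. Given the walk up to $v_k$, the probability that it ends at a $K$-strong leaf is therefore at most $\min(1,y/V)$. By (S6), the left side of (3) is at most
$$\int_0^1\min(1,y/x)\,dx=y\{1+\log(1/y)\}.$$
The same integral arises in the FDR-linking theorem [15]. ∎

### Proof of Theorem 4

Let $G_K(p)$ be the maximum, over all patterns $A$, of the total weight $h_A$ of the $K$-strong leaves. If $S$ satisfies (3), it rejects some leaf with probability at least $G_K(p)-\delta$. Under the global null, $\mathrm{sFDR}^1$ is the probability of making any rejection. Hence every global null law allowed by Definition 1 satisfies
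$$\mathbb E\,G_K(p)\le q+\delta\le1/2 .\tag{S7}$$

**Proof of item 1.** Suppose that (3) holds for some $K\ge1$. Let the $p_j$ be independent and uniform, and put $t=q/K$. Call a node $v$ *small* if some leaf under it has $p_j\le t/n_v$.

Build $A$ from the root downward. Until a small node is reached, keep all children. At the first small node $v$ on a branch, keep only the path to the leaf $j$ with the least $p$-value under $v$. This leaf has $h_A(j)=n_v/N$ and $\tau_j=q/n_v$, so it is $K$-strong. Thus $G_K(p)$ is at least the proportion of root-to-leaf paths that contain a small node.

Fix a path $u_0,\dots,u_L$. For each $k<L$, at least $n_{u_k}/2$ leaves lie under $u_k$ but not under $u_{k+1}$. These sets of leaves are disjoint. The probability that the path has no small node is therefore at most
$$\prod_{k<L}(1-t/n_{u_k})^{n_{u_k}/2}\le e^{-tL/2}.$$
Now (S7) gives $1-e^{-tL/2}\le1/2$, that is, $K\ge qL/\log4$.

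**Proof of item 2.** We construct a Markov process $(W_v)$ on the tree, and take $p_j=W_j$ at the leaves.

*The null law.* Fix $\eta\in(0,1)$, and let $W_{\rm root}$ be uniform. Given $W_u=w$, each child $c$ independently draws $V_c$ with density $(1-\eta)x^{-\eta}$ on $(0,1)$. Set
$$W_c=\begin{cases}V_c,&V_c\ge w^{1/\eta},\\ 1,&\text{otherwise.}\end{cases}$$
By induction from the root, for $x<1$,
$$\mathbb P(W_c\le x)=\int_0^x(1-\eta)s^{-\eta}\,\mathbb P(W_u\le s^\eta)\,ds\le x .$$

With respect to Lebesgue measure plus a unit atom at 1, the transition density is
$$f(w,x)=(1-\eta)x^{-\eta}\mathbf 1\{x\ge w^{1/\eta}\}\quad(x<1),\qquad f(w,1)=w^{(1-\eta)/\eta}.$$
For $w<w'$ and $x<x'$ it satisfies $f(w,x)f(w',x')\ge f(w,x')f(w',x)$. Indeed, if $f(w',x)>0$, then $f(w,x)=f(w',x)$ and $f(w',x')\ge f(w,x')$.

The joint density of $(W_v)$ is a product of such kernels, so it is multivariate totally positive of order two. For such densities, the conditional expectation of a bounded nondecreasing function given one coordinate is nondecreasing in that coordinate [16]. The leaves are therefore PRDS, and (S7) applies.

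*The pattern.* Fix $b>1$ and put $w_0=b^{-\eta/(1-\eta)}$, so that $bw_0^{1/\eta}=w_0<1$. When $W_{\rm root}\le w_0$, build $A$ downward by keeping the children $c$ of a kept node $u$ for which $W_c\le bW_u^{1/\eta}$. All kept nodes then have values at most $w_0$. If $W_{\rm root}>w_0$, or if a kept internal node has no such child, complete the pattern arbitrarily from that node.

Given $W_u=w\le w_0$, each child is kept independently with probability
$$y(w)=(b^{1-\eta}-1)\,w^{1/\eta-1}>0.$$
A kept child has value $w^{1/\eta}\xi$, where $\xi$ has density proportional to $x^{-\eta}$ on $[1,b]$. Equivalently, its value is $w\,y(w)\,\zeta$, where $\zeta=\xi/(b^{1-\eta}-1)$.

Follow the walk $v_0,\dots,v_L$ on $A$. Until an arbitrary completion is reached, $d_k$ is conditionally binomial with parameters $m_k$ and $y(W_{v_{k-1}})$. The values along the walk can be generated as
$$W_{v_k}=W_{v_{k-1}}\,y(W_{v_{k-1}})\,\zeta_k,$$
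with $\zeta_1,\dots,\zeta_L$ independent copies of $\zeta$. The law of this sequence does not depend on the family sizes.

Let $\min_km_k\to\infty$. On the event $W_{\rm root}\le w_0$, the law of large numbers gives $d_k/\{m_ky(W_{v_{k-1}})\}\to1$ in probability for each $k$. In particular, the probability that the walk reaches an arbitrary completion on this event tends to zero. It follows that, on the same event,
$$\frac{q\,p_{v_L}}{\tau_{v_L}}=\frac{W_{v_L}}{\prod_kd_k/m_k}\longrightarrow W_{\rm root}\prod_{k=1}^L\zeta_k\quad\text{in probability}.$$
Taking $K=qe^L$, we obtain
$$\liminf\mathbb E\,G_K(p)\ge\mathbb P\Big(W_{\rm root}\le w_0,\ W_{\rm root}\prod_k\zeta_k<e^{-L}\Big).\tag{S8}$$

*The contradiction.* Let $\eta\to0$ and then $b\to\infty$. Then $w_0\to1$, and $\zeta$ converges in law to a uniform variable. The right side of (S8) tends to the probability that a product of $L+1$ independent uniform variables is below $e^{-L}$. This equals $\mathbb P\{\mathrm{Poisson}(L)\le L\}$, which exceeds $1/2$ for every positive integer $L$ [17].

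We can thus choose $b$, $\eta$ and $m_*$, depending only on $L$, so that $\mathbb EG_K(p)>1/2$ whenever $\min_km_k\ge m_*$. If $K_\delta(S)<qe^L$, then (3) holds with $K=qe^L$, contradicting (S7). ∎

### Proof of Proposition 1

Choose $1<\kappa<\lambda<1/(1-\rho)$. Put
$$s=2^{-\kappa}<\tfrac12,\qquad s_x=s+(\tfrac12-s)x,$$
and fix $\theta$ with $1/2<\theta<1-s_q$. By Hoeffding's inequality, the proportion of null leaves is at most $e^{-2(\theta-1/2)^2L}$. This is item 1.

**Proof of item 2.** The event $X_0\le\mu$ has probability tending to one. We condition on a value of $X_0$ in this event, which makes the leaves independent.

*The leaves.* For a non-null leaf and $z=\bar\Phi^{-1}(x)$,
$$\mathbb P(p_j\le x)\le\bar\Phi\big\{(z-2\mu)/\sqrt{1-\rho}\big\}.$$
There is a constant $C_0$ with $\bar\Phi(z)^{-\kappa}\le C_0e^{\lambda z^2/2}$ for all $z\ge0$. For $z\ge2\mu$ this gives
$$x^{-\kappa}\,\mathbb P(p_j\le x)\le C_0\exp\Big\{\frac{\lambda z^2}2-\frac{(z-2\mu)^2}{2(1-\rho)}\Big\}.$$
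The exponent is a concave quadratic in $z$, whose maximum is a constant multiple of $\mu^2$. For $z<2\mu$, we use $x^{-\kappa}\le C_0e^{2\lambda\mu^2}$. Hence, for all $x$,
$$\mathbb P(p_j\le x)\le Bx^\kappa,\qquad B=C_0e^{C_1\mu^2},$$
where $C_0$ and $C_1$ depend only on $\rho$, $\kappa$ and $\lambda$.

*The recursion.* Set $B_j=B$ at non-null leaves and $B_j=0$ at null leaves. For a node $u$ with children $u0$ and $u1$, set
$$B_u=s_qB_{u0}+(1-s_q)B_{u1}.$$
Changing a one to a zero keeps a leaf non-null, so $B_{u0}\ge B_{u1}$. We prove by induction from the leaves that
$$\mathbb P(T_u\le x)\le x+B_ux^\kappa\qquad(0\le x\le q).\tag{S9}$$

For $i=0,1$, write $\alpha_i=\mathbb P(T_{ui}\le x/2)$, $\beta_i=\mathbb P(T_{ui}\le x)$ and $b_i=B_{ui}x^\kappa$. The induction hypothesis gives $\alpha_i\le x/2+sb_i$ and $\beta_i\le x+b_i$. By independence,
$$\mathbb P(T_u\le x)=\alpha_0(1-\beta_1)+\alpha_1+\beta_0(\beta_1-\alpha_1).$$

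Let $b=\min(b_0,1-x)$, $\bar\alpha=x/2+sb$ and $\bar\beta=x+b$. Then $\bar\alpha\le\bar\beta\le1$, $\alpha_0\le\bar\alpha+s(b_0-b)$ and $\beta_0\le\bar\beta$. The coefficients of $\alpha_0$ and $\beta_0$ above are nonnegative, so
$$\begin{aligned}\mathbb P(T_u\le x)&\le s(b_0-b)+\bar\alpha+\alpha_1(1-\bar\beta)+\beta_1(\bar\beta-\bar\alpha)\\&\le s(b_0-b)+x+s_x(b+b_1)+(1-2s)\,b\,b_1\\&\le x+s_xb_0+(1-s_x)b_1 .\end{aligned}$$
The last line uses $s\le s_x$, $b\le1-x$ and $s_x+(1-2s)(1-x)=1-s_x$. Since $b_0\ge b_1$ and $s_x\le s_q$, (S9) follows.

*The root.* By the definition of $B_u$ and Hoeffding's inequality,
$$B_{\rm root}=B\,\mathbb P\{\mathrm{Bin}(L,1-s_q)\le\theta L\}\le C_0\exp\{C_1c^2L-2(1-s_q-\theta)^2L\}.$$
This tends to zero if $c$ is small enough. TreeBH makes a rejection exactly when $T_{\rm root}\le q$, so (S9) proves item 2.

**Proof of item 3.** If $|j|\le\theta L-1$, every strict ancestor of $j$ has two non-null children. Such a leaf has $h_A(j)=1/N$ and $\tau_j=q$, and these leaves form a proportion $1-o(1)$ of all leaves.

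Take $K=qL^2$. Each of these leaves is $K$-strong with probability $\mathbb P(p_j\le L^{-2})$. This tends to one, because $\mu=c\sqrt L$ while $\bar\Phi^{-1}(L^{-2})=O(\sqrt{\log L})$.

Finally, $g(N)/K\to0$. By item 2 of Theorem 3, pooled TreeBH misses only $o(N)$ of those that are $K$-strong. ∎
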